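\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\hl}{\underline h_T}
\newcommand{\hu}{\overline h_T}

\title{Sharp bounds for $M$-matrix relatives and aggregation in AMG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $M$-matrix relative of a stiffness matrix is an $M$-matrix with smaller
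energy and a comparable diagonal. We determine how good such a relative can be
for linear finite elements with Dirichlet conditions in dimension $d\ge2$. For
the Laplacian on meshes of bounded valence with shape regularity constant
$\sigma$, the optimal constant has worst-case order $\sigma^{2-2/d}$. For
constant diffusion tensors with anisotropy ratio $\kappa$ on shape regular
meshes, it has worst-case order $\kappa^{1-1/d}$. Element by element
constructions give only $\sigma^2$ and $\kappa$. On every quasi-uniform mesh of
size $h\le1/\kappa$, and for most orientations of a constant tensor $\alpha$,
the optimal constant has order $\lambda_{\max}(\alpha)/(\det\alpha)^{1/d}$, and
so does the best two-level constant of unsmoothed aggregation at a fixed
coarsening ratio. With pointwise relaxation, no choice of aggregates is
therefore robust for rotated anisotropy. Two examples show further limits of
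classical AMG for discontinuous coefficients.
\end{abstract}

\section{Introduction}

An algebraic multigrid (AMG) method combines a simple relaxation with a
correction from a coarse space that is computed from the matrix. The classical
rules for selecting this space, and much of the theory behind them, were
developed for $M$-matrices~\cite{RS,XZ}. Finite element stiffness matrices often
have positive off-diagonal entries. These can be large when the elements are
flat, or when the diffusion is anisotropic and not aligned with the mesh.

Xu, Zhang and Zikatanov~\cite{XZZ} bridge this gap with the notion of an
\emph{$M$-matrix relative}. After scaling, this is an $M$-matrix $A_M$ such that
\[
A_M\preceq A,\qquad D\preceq M\,D_M,
\]
where $D$ and $D_M$ are the diagonals of $A$ and $A_M$. A coarse space that works
for $A_M$ then works for $A$, with the loss of the factor $M$. They construct
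relatives for scalar coefficients on shape regular meshes, and they estimate
two-level convergence by local Poincar\'e constants, in a framework aimed at
bounds that are uniform in the coefficient variation and the anisotropy. This
raises the question of how small $M$ can be when the shape regularity constant
$\sigma$ or the anisotropy ratio $\kappa$ is large.

The standard approximations of stiffness matrices by $M$-matrices are built
element by element~\cite{KS,BHV,ACST}. They are spectral equivalences with
constant $O(\sigma^2\kappa)$, and a single flat element may have no good
approximation of this kind~\cite{AST}. Such examples do not decide the question,
because a relative need not be spectrally equivalent to $A$ and may couple
distant vertices. For constant coefficients in the plane, a better relative can
be read off from Rippa's theorem on Delaunay triangulations~\cite{Rippa}; see
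Remark~\ref{rem:rippa}. In three dimensions, Delaunay meshes need not give
$M$-matrices~\cite{Let}.

Rotated anisotropy is a standard hard test for AMG, and long-range interpolation
has been proposed for it in~\cite{Sch,BBKL}. Particular aggregation patterns
are analyzed in~\cite{CG}, using the theory of~\cite{NN}. A related difficulty is
known for monotone difference schemes, which need wide stencils~\cite{MW} and
can be built from short lattice vectors~\cite{FM,Mir}. Those results concern
consistency with the differential operator. We know of no earlier sharp bound
that covers all relatives, or all aggregations, for these problems.

In this paper we prove such bounds for linear elements with Dirichlet conditions
in dimension $d\ge2$. Let $M(A)$ be the best constant of a relative. In
\S\ref{sec:fem} we show that
\[
M(A)\lesssim\sigma^{2-2/d}\qquad\text{and}\qquad M(A)\lesssim\kappa^{1-1/d}.
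\]
The first bound is for the Laplacian on any mesh of bounded valence. The second
is for any shape regular mesh, however graded, when the tensor is constant or,
more generally, when strong diffusion follows curves that a bi-Lipschitz map can
straighten. Neither exponent can be lowered (Corollary~\ref{cor:sharp}).

For a constant tensor $\alpha$ we find the exact order on every quasi-uniform
mesh of size $h\le1/\kappa$. Let $n$ be the number of unknowns, and let $K_m(A)$
be the best two-level constant of a partition into at most $m$ aggregates, with
$m/n$ bounded away from one. For all orientations of $\alpha$ outside a set of
prescribed small measure, Theorem~\ref{thm:main} gives
\[
M(A)\eqsim\Lambda,\qquad
K_m(A)\eqsim\min\bigl\{h^{-2},\,\Lambda\,(n/m)^{2/d}\bigr\},\qquad
\Lambda=\frac{\lambda_{\max}(\alpha)}{(\det\alpha)^{1/d}}.
\]
Here $\Lambda=\kappa^{1/2}$ in the plane. In space, $\Lambda=\kappa^{2/3}$ for
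diffusion along fibers and $\Lambda=\kappa^{1/3}$ for diffusion along layers. The
lower bound for $K_m(A)$ holds for every prolongation with one nonzero entry per
row. It also holds for every estimate obtained in the framework of~\cite{XZZ}
from restrictions to patches, diagonal local weights and one coarse vector per
patch. It does not apply to local spectral spaces with several vectors per patch,
such as those in~\cite{KSA}. The theorem shows in addition that both freedoms in
the definition of a relative are needed: with a bounded stencil, or with spectral
equivalence, the best constant has order $\kappa$.

Finally, \S\ref{sec:jump} contains two examples with discontinuous coefficients.
The first shows that the gain from $\kappa$ to $\kappa^{1-1/d}$ can then be lost.
The second shows that the uniform convergence theorem for classical AMG
in~\cite[\S7]{XZZ} needs a restriction on the maximal independent set.

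\section{The model problem}\label{sec:model}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded polyhedral domain, and let
\[
a(u,v)=\int_\Omega\alpha(x)\nabla u\cdot\nabla v,\qquad u,v\in H^1_0(\Omega).
\]
Functions in $H^1_0(\Omega)$ are extended by zero. The coefficient is a symmetric
matrix function. Multiplying it by a constant does not affect our results, so we
normalize it by
\begin{equation}\label{eq:alpha}
\kappa^{-1}|\xi|^2\le\xi^T\alpha(x)\xi\le|\xi|^2,\qquad\xi\in\R^d.
\end{equation}

Consider a conforming simplicial mesh of $\Omega$. For an element $T$, let $\hu$
be its diameter and $\hl$ the diameter of its inscribed ball. The mesh has
\emph{shape regularity constant} $\sigma$ if $\hu\le\sigma\hl$ for all $T$. Its
\emph{valence} $\nu$ is the largest number of elements at a vertex. The
reciprocals of the heights of $T$ add up to $2/\hl$. Hence every height is at
least $\hl$, and the smallest is at most $(d+1)\hl/2$.

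Let $x_1,\dots,x_n$, $n\ge1$, be the interior vertices and $\phi_i$ the piecewise
linear nodal basis functions. We identify their span $V$ with $\R^n$. The
stiffness matrix $A$ has entries $a_{ij}=a(\phi_j,\phi_i)$, and $D$ is its
diagonal. We write $\|v\|_B^2=v^TBv$, and $B\preceq B'$ if $B'-B$ is positive
semidefinite. The symbols $\lesssim$, $\gtrsim$, $\eqsim$ hide positive constants
whose dependence is stated in each section.

We often use vector valued data $z=(z_1,\dots,z_n)$, $z_i\in\R^k$, identified with
an $\R^k$-valued finite element function. We put
\[
B[z]=\sum_{i,j}b_{ij}\,z_i\cdot z_j .
\]
This is the sum of $\|\cdot\|_B^2$ over the components of $z$, so inequalities
between quadratic forms carry over to such data. The contribution of an element
$T$ to $A[z]$ is denoted by $A_T[z]$.

\section{Two-level methods and local coarse spaces}\label{sec:two}

The quality of a coarse space $V_c\subset V$ is measured by the \emph{two-level
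constant}
\[
K(V_c,D)=\max_{v\ne0}\min_{v_c\in V_c}\frac{\|v-v_c\|_D^2}{\|v\|_A^2}.
\]
With an exact coarse solve and one Gauss--Seidel sweep, the error operator $E$
satisfies $\|E\|_A^2=1-1/K$, where $K\eqsim K(V_c,D)$. The constants depend only
on the number of nonzero entries in a row of $A$; see~\cite[\S3]{XZZ}
and~\cite{Zik}.

A partition of $\{1,\dots,n\}$ into \emph{aggregates} defines the space of vectors
that are constant on each aggregate. We denote by $K_m(A)$ the least value of
$K(V_c,D)$ over all partitions into at most $m$ aggregates. Aggregates need not
be connected.

Our lower bounds apply to the following wider class, which is the form in which
the abstract theory of~\cite[\S6]{XZZ} is applied to classical AMG
in~\cite[\S7]{XZZ}.

\begin{definition}\label{def:patch}
A \emph{patch construction of size $m$} consists of index sets
$\Omega_j\subset\{1,\dots,n\}$, with restrictions
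$\chi_j:V\to V_j=\R^{\Omega_j}$, and of
\begin{enumerate}[1.]
\item linear maps $\Pi_j:V_j\to V$ with $\sum_j\Pi_j\chi_j=I$;
\item positive diagonal matrices $D_j$ and positive semidefinite matrices $A_j$
on $V_j$;
\item subspaces $V_j^c\subset V_j$ of dimension at most one, at most $m$ of which
are nonzero.
\end{enumerate}
It has the \emph{bound} $\Gamma=C_{p,1}C_{p,2}/\mu_c$ if, for all $v\in V$ and
$w_j\in V_j$,
\begin{gather}
\sum_j\|\chi_jv\|_{A_j}^2\le C_{p,1}\|v\|_A^2,\qquad
\Bigl\|\sum_j\Pi_jw_j\Bigr\|_D^2\le C_{p,2}\sum_j\|w_j\|_{D_j}^2,\label{eq:Cp}\\
\mu_c\min_{w\in V_j^c}\|w_j-w\|_{D_j}^2\le\|w_j\|_{A_j}^2.\label{eq:muc}
\end{gather}
The infimum of these bounds over all constructions of size $m$ is $\Gamma_m(A)$.
\end{definition}

The space $V_c=\sum_j\Pi_jV_j^c$ satisfies $K(V_c,D)\le\Gamma$
by~\cite[Theorem~6.2]{XZZ}.

Suppose that a prolongation $P$ has $m$ columns and at most one nonzero entry in
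each row. Take the supports of the columns as patches, with $V_j^c$ spanned by
the column, and collect the zero rows in one more patch with $V_j^c=\{0\}$. Let
$\Pi_j$ be extension by zero, let $D_j$ be the restriction of $D$, and define $A_j$
by equality in~\eqref{eq:muc} with $\mu_c=1$. Then~\eqref{eq:Cp} holds with
$C_{p,1}=K(\operatorname{range}P,D)$ and $C_{p,2}=1$. Thus
\begin{equation}\label{eq:GK}
\Gamma_m(A)\le K(\operatorname{range}P,D),\qquad\text{and in particular}\qquad
\Gamma_m(A)\le K_m(A).
\end{equation}

\begin{lemma}\label{lem:lines}
Suppose that a patch construction of size $m\ge1$ has the bound $\Gamma$. For all
data $z_i\in\R^k$ there is a union $\mathcal L$ of $m$ lines through the origin
with
\[
\sum_ia_{ii}\dist(z_i,\mathcal L)^2\le\Gamma A[z].
\]
\end{lemma}
\begin{proof}
Taking $w_j=\chi_je_i$ in~\eqref{eq:Cp} gives
$a_{ii}\le C_{p,2}\sum_{j:\,i\in\Omega_j}(D_j)_{ii}$. Let $p_j$ span $V_j^c$, with
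$p_j=0$ allowed. Applying~\eqref{eq:muc} to each component of $z$, we find
$c_j\in\R^k$ with
\[
\mu_c\sum_{i\in\Omega_j}(D_j)_{ii}\,|z_i-(p_j)_ic_j|^2\le A_j[\chi_jz].
\]
Let $\mathcal L$ contain every $c_j$ for which $p_j\ne0$. Sum over $j$ and use the
first inequality in~\eqref{eq:Cp}.
\end{proof}

\section{A criterion for $M$-matrix relatives}\label{sec:rel}

As in~\cite{XZZ}, an \emph{$M$-matrix} is a symmetric positive semidefinite matrix
with positive diagonal and nonpositive off-diagonal entries. It need not be
sparse or diagonally dominant.

\begin{definition}
An $M$-matrix $A_M$ with diagonal $D_M$ is a \emph{relative of $A$ with constant
$M$} if $A_M\preceq A$ and $D\preceq MD_M$. The infimum of such $M$ over all
$M$-matrices is $M(A)$.
\end{definition}

Thus $M$ is the product of the two constants implicit
in~\cite[Definition~4.1]{XZZ}. The relatives that we construct have the form
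\begin{equation}\label{eq:graph}
\|v\|_{A_M}^2=\sum_{0\le i<j\le n}w_{ij}(v_i-v_j)^2,\qquad
w_{ij}=w_{ji}\ge0,\quad v_0=0.
\end{equation}
For vector valued data we likewise set $z_0=0$, and we define the nearest
neighbor distances
\[
r_i=\min\{|z_i-z_j|:\ 0\le j\le n,\ j\ne i\},\qquad i=1,\dots,n.
\]
The next lemma uses the duality between edge weights and Euclidean embeddings
that is familiar from~\cite{SBXD}.

\begin{lemma}\label{lem:dual}
Suppose that all vector valued data satisfy
\begin{equation}\label{eq:pack}
\sum_ia_{ii}r_i^2\le M\,A[z].
\end{equation}
Then $A$ has a relative of the form~\eqref{eq:graph} with constant $M$.
\end{lemma}
\begin{proof}
For each $i\ge1$, let $(p_{ij})_j$ be a probability vector on
$\{0,\dots,n\}\setminus\{i\}$, and define $B_p$ by
$\|v\|_{B_p}^2=\sum_{i,j}a_{ii}p_{ij}(v_i-v_j)^2$. A matrix $X\succeq0$ with
$\tr(AX)=1$ is the Gram matrix of data $z$ with $A[z]=1$, and
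\[
\min_p\tr(B_pX)=\sum_ia_{ii}r_i^2\le M.
\]
The function $\tr(B_pX)$ is bilinear, and $p$ and $X$ range over compact convex
sets. By the minimax theorem, a single $p$ satisfies $\tr(B_pX)\le M$ for all such
$X$. This means that $B_p\preceq MA$. Since $(B_p)_{ii}\ge a_{ii}$, we can take
$A_M=B_p/M$.
\end{proof}

A relative of this form gives a coarse space by direct interpolation. We recall
the argument, whose main estimate goes back to~\cite{RS}.

\begin{lemma}\label{lem:direct}
If $A$ has a relative of the form~\eqref{eq:graph} with constant $M$, then there
is a nonnegative interpolation from at most $n/2$ coarse points with
$K(V_c,D)\le2M$.
\end{lemma}
\begin{proof}
Take a cut of $\{1,\dots,n\}$ of maximum weight, and let $\mathcal C$ be its
smaller side. For $i\notin\mathcal C$, maximality gives
$s_i:=\sum_{j\in\mathcal C\cup\{0\}}w_{ij}\ge(D_M)_{ii}/2$. Put $u_i=v_i$ on
$\mathcal C$ and $u_i=s_i^{-1}\sum_{j\in\mathcal C}w_{ij}v_j$ elsewhere. By Jensen's
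inequality,
\[
\|v-u\|_D^2\le2M\sum_{i\notin\mathcal C}\ \sum_{j\in\mathcal C\cup\{0\}}
w_{ij}(v_i-v_j)^2\le2M\|v\|_A^2.\qedhere
\]
\end{proof}

\section{Relatives of stiffness matrices on general meshes}\label{sec:fem}

In this section, hidden constants depend only on $d$ unless stated otherwise. Put
$\omega_T=|T|/\hl^2$. By~\eqref{eq:alpha}, and since $|\nabla\phi_i|\le1/\hl$ on
$T$,
\begin{equation}\label{eq:elem}
a_{ii}\le\sum_{T\ni x_i}\omega_T,\qquad
\omega_T|z(x)-z(y)|^2\le\sigma^2\kappa\,A_T[z]\quad(x,y\in T).
\end{equation}
Define $B$ by $\|v\|_B^2=\sum_T\omega_T\sum_{[x,y]}(v(x)-v(y))^2$, where the inner
sum runs over the edges of $T$. This is an $M$-matrix that couples only mesh
neighbors, and
\begin{equation}\label{eq:local}
\|v\|_A^2\lesssim\|v\|_B^2\lesssim\sigma^2\kappa\,\|v\|_A^2 .
\end{equation}
This is the usual element by element estimate.

To improve it, we test the continuous energy with functions that do not belong to
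$V$. They are disjointly supported bumps pulled back from an embedding, a
standard device in eigenvalue estimates; see, for example,~\cite{LOT}.

\begin{lemma}\label{lem:bump}
Let $z_i\in\R^k$ be given, let $Z:\R^d\to\R^k$ be Lipschitz, and put
$f_i=(r_i/2-|Z-z_i|)_+$. Each $f_i$ vanishes wherever $Z$ does, and almost
everywhere in the domain of $\alpha$,
\[
\sum_{i=1}^n\alpha\nabla f_i\cdot\nabla f_i\le\sum_{l=1}^k\alpha\nabla Z^l\cdot\nabla Z^l .
\]
\end{lemma}
\begin{proof}
The first claim follows from $|z_i|\ge r_i$. Since $|z_i-z_j|\ge\max\{r_i,r_j\}$,
the sets $\{f_i>0\}$ are disjoint. Almost everywhere on such a set,
$\nabla f_i=\sum_lc_l\nabla Z^l$ with $\sum_lc_l^2\le1$. Almost everywhere outside
it, $\nabla f_i=0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:master}
Suppose that for every element $T$, every vertex $x$ of $T$ and every
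$t\in(0,1]$,
\begin{equation}\label{eq:gamma}
\min_{c\in\R}\int_{x+t(T-x)}|f-c|^2\le\gamma\,t^2\hl^2\,a(f,f),\qquad
f\in H_0^1(\Omega).
\end{equation}
Then~\eqref{eq:pack} holds with
$M\lesssim(\nu\gamma)^{2/d}(\sigma^2\kappa)^{1-2/d}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:bump} with $Z$ equal to the finite element function $z$. Then
$f_i\in H_0^1(\Omega)$ and $\sum_ia(f_i,f_i)\le A[z]$.

Fix $i$ with $r_i>0$ and an element $T$ with vertices $x_i,y_1,\dots,y_d$. Put
$q_l=z(y_l)-z_i$ and $s=\max_l|q_l|$. As $z$ vanishes at boundary vertices, we
have $s\ge r_i$. Let
\[
t=\frac{r_i}{2s}\le\frac12,\qquad S=x_i+t(T-x_i).
\]
On $S$ we have $|z-z_i|\le ts=r_i/2$, and hence $f_i=r_i/2-|z-z_i|$.

A uniformly distributed point of $S$ has the form $x_i+t\varrho(Y-x_i)$. Here $Y$
is uniform on the face opposite to $x_i$, and $\varrho\in[0,1]$ is independent of
$Y$, with density proportional to $\varrho^{d-1}$. At this point
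$|z-z_i|=t\varrho\,|z(Y)-z_i|$. Conditioning on $Y$ shows that the variance of
$f_i$ on $S$ is at least
\[
t^2\Var(\varrho)\,\mathbb E|z(Y)-z_i|^2
=t^2\Var(\varrho)\,\frac{\sum_l|q_l|^2+|\sum_lq_l|^2}{d(d+1)}\gtrsim r_i^2 .
\]
Since $|S|=t^d|T|$, \eqref{eq:gamma} and~\eqref{eq:elem} give, respectively,
\[
t^{d-2}\omega_Tr_i^2\lesssim\gamma\,a(f_i,f_i),\qquad
t^{-2}\omega_Tr_i^2\le4\sigma^2\kappa\,A_T[z].
\]
Raise these to the powers $2/d$ and $1-2/d$ and multiply. The powers of $t$
cancel:
\[
\omega_Tr_i^2\lesssim\bigl(\gamma\,a(f_i,f_i)\bigr)^{2/d}
\bigl(\sigma^2\kappa\,A_T[z]\bigr)^{1-2/d}.
\]
Now sum over all pairs $(i,T)$ with $x_i\in T$. Over these pairs,
$\sum a(f_i,f_i)\le\nu A[z]$ and $\sum A_T[z]\le(d+1)A[z]$. The claim follows from
H\"older's inequality and the first bound in~\eqref{eq:elem}.
\end{proof}

The right side of~\eqref{eq:gamma} contains the energy on the whole domain. This
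allows a much smaller $\gamma$ than the Poincar\'e inequality on the element would
give.

\begin{lemma}\label{lem:box}
Let $I$ be an interval of length $w$, let $Q\subset\R^{d-1}$ be a cube of side $s$,
and let $\ell\ge w$. With $\nabla'=(\partial_2,\dots,\partial_d)$, every
$f\in H^1(\R^d)$ satisfies
\[
\min_c\int_{I\times Q}|f-c|^2\le2w\ell\int_{\R^d}|\partial_1f|^2
+\frac{2ws^2}{\ell}\int_{\R^d}|\nabla'f|^2 .
\]
\end{lemma}
\begin{proof}
Choose an interval $J\supset I$ of length $\ell$. Let $\bar f(y)$ be the mean of
$f(\cdot,y)$ over $J$, and let $c$ be the mean of $\bar f$ over $Q$. For $t\in I$
and almost every $y$, we have $|f(t,y)-\bar f(y)|^2\le\ell\int_J|\partial_1f(\cdot,y)|^2$.
The Poincar\'e inequality on $Q$ gives
$\int_Q|\bar f-c|^2\le s^2\ell^{-1}\int_{J\times Q}|\nabla'f|^2$. Combine the two
estimates.
\end{proof}

\begin{theorem}\label{thm:upper}
In each of the following cases, $A$ has a relative of the form~\eqref{eq:graph}
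with the stated constant.
\begin{enumerate}[(a)]
\item If $\alpha=I$, then $M\le C\nu^{2/d}\sigma^{2-2/d}$, where $C$ depends only
on $d$.
\item Let $\alpha$ satisfy~\eqref{eq:alpha}. Suppose that there is a bi-Lipschitz
bijection $F$ of $\R^d$ such that
\begin{equation}\label{eq:F}
(\partial_1F(y)\cdot\xi)^2\le\xi^T\alpha(F(y))\,\xi
\qquad\text{for all $\xi$ and almost all $y\in F^{-1}(\Omega)$.}
\end{equation}
Then $M\le C\kappa^{1-1/d}$, where $C$ depends only on $d$, $\sigma$ and the
Lipschitz constants of $F$ and $F^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:dual} and~\ref{lem:master}, it suffices to
prove~\eqref{eq:gamma} with $\gamma\lesssim\sigma$ in case~(a), where $\kappa=1$,
and with $\gamma\le C\sqrt\kappa$ in case~(b), where $\nu$ is bounded in terms of
$\sigma$ and $d$. Write $S=x+t(T-x)$.

(a) Choose the first axis along the smallest height of $T$. Then $S$ lies in a box
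$I\times Q$ with $s=t\hu$ and $w\le\min\{s,(d+1)t\hl/2\}$. Lemma~\ref{lem:box} with
$\ell=s$ gives $\gamma=(d+1)\sigma$.

(b) Put $g=f\circ F$. By~\eqref{eq:F} and~\eqref{eq:alpha},
\[
\int|\partial_1g|^2\le C\,a(f,f),\qquad\int|\nabla'g|^2\le C\kappa\,a(f,f).
\]
The set $F^{-1}(S)$ lies in an axis-parallel cube of side $s\le Ct\hl$. Apply
Lemma~\ref{lem:box} to $g$ with $w=s$ and $\ell=s\sqrt\kappa$, and change
variables. This gives $\min_c\int_S|f-c|^2\le Cs^2\sqrt\kappa\,a(f,f)$.
\end{proof}

Every constant tensor with largest eigenvalue one satisfies~\eqref{eq:F}, with $F$
a rotation. The condition also holds for
$\alpha=\kappa^{-1}I+(1-\kappa^{-1})bb^T$, with $F$ independent of $\kappa$, if $b$
is a Lipschitz unit field with $b_1\ge\beta>0$. To see this, extend
$(b_2,\dots,b_d)/b_1$ to a compactly supported Lipschitz field, let $\Phi_t$ be its
flow with the first coordinate as time, and set
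$F(y_1,y')=(\beta y_1,\Phi_{\beta y_1}(y'))$.

\begin{remark}\label{rem:rippa}
For $d=2$ and constant $\alpha$ there is an explicit relative. Change variables so
that $\alpha=I$, and flip interior edges until all are locally Delaunay. By
Rippa's result~\cite{Rippa}, such a flip does not increase the energy of any nodal
data. The final stiffness matrix is an $M$-matrix. Its $i$th diagonal entry is at
least $\sum\tan(\theta/2)\ge\pi$, where $\theta$ runs over the angles at $x_i$.
Hence $M(A)\le\max_ia_{ii}/\pi$ in these variables.

In general, the relative in Theorem~\ref{thm:upper} solves a semidefinite
program, and we make no claim about its setup cost. It can be taken sparse at the
price of a factor $9$: every graph Laplacian $L$ on $n+1$ vertices has a reweighted
subgraph with at most $4n$ edges and $L\preceq\widetilde L\preceq9L$~\cite{BSS}.
\end{remark}

\section{Rotated anisotropy on quasi-uniform meshes}\label{sec:qu}

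We make the following assumption in this section and the next.

\begin{assumption}\label{ass}\quad
\begin{enumerate}[1.]
\item The mesh satisfies $h/\sigma\le\hl\le\hu\le h\le1$ for all $T$.
\item The tensor $\alpha$ is constant, with eigenvalues
$1=\lambda_1\ge\dots\ge\lambda_d=1/\kappa$.
\end{enumerate}
\end{assumption}

Hidden constants now depend on $d$, $\Omega$ and $\sigma$, but not on $h$ or
$\alpha$. We extend $a(\cdot,\cdot)$ to $H^1(\R^d)$ by integrating over $\R^d$, and
we put
\[
\Lambda=(\det\alpha)^{-1/d}\le\kappa^{1-1/d},\qquad|y|_*=|\alpha^{-1/2}y|.
\]
The ellipsoid $\{|y|_*\le L\}$ has volume $\eqsim L^d\Lambda^{-d/2}$.

The open ball of radius $h/\sigma$ about $x_i$ lies in the support of $\phi_i$ and
contains no other vertex. The concentric balls $B_i$ of radius $h/(2\sigma)$ are
therefore disjoint. Let $b$ be a unit eigenvector for $\lambda_1$. The
one-dimensional Friedrichs inequality along $b$, applied on the support of
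$\phi_i$ and on $\Omega$, together with the usual scaling estimates, gives
\begin{equation}\label{eq:scal}
n\eqsim h^{-d},\qquad a_{ii}\eqsim\sum_j|a_{ij}|\eqsim h^{d-2},\qquad
\|v\|_D^2\lesssim h^{-2}\|v\|_A^2 .
\end{equation}

We first smooth a finite element function without changing its nodal values.

\begin{lemma}\label{lem:moll}
There is a linear map $v\mapsto\tilde v$ from $V$ to $C_c^\infty(\R^d)$ such that
$a(\tilde v,\tilde v)\lesssim\|v\|_A^2$ and
\begin{equation}\label{eq:shift}
\sum_ia_{ii}|\tilde v(x_i+w)-v_i|^2\lesssim h^{-2}|w|_*^2\,\|v\|_A^2,\qquad w\in\R^d.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi_\epsilon$ be the standard radial mollifier of radius $\epsilon$. With
$\epsilon=h/(2\sigma)$, put $\psi=2\psi_{\epsilon/2}-\psi_\epsilon$ and
$\tilde v=\psi*v$. The energy bound follows from $\|\psi\|_{L^1}\le3$. We have
$\int\psi=1$ and $\int|y|\psi(y)\,dy=0$. For $|y|\le\epsilon$, the function
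$v(x_i+y)-v_i$ is $|y|$ times a function of $y/|y|$. Integration in polar
coordinates therefore gives $\tilde v(x_i)=v_i$. Consequently,
\[
|\tilde v(x_i+w)-v_i|^2\lesssim h^{-d}\int_{B_i}|v(x+w)-v(x)|^2\,dx .
\]
Sum over $i$, and use
$\|v(\cdot+w)-v\|_{L^2}\le\|w\cdot\nabla v\|_{L^2}\le|w|_*\|v\|_A$.
\end{proof}

\begin{theorem}\label{thm:qu}
Under Assumption~\ref{ass}, for every orientation of $\alpha$,
\[
M(A)\lesssim\Lambda,\qquad
K_m(A)\lesssim\min\bigl\{h^{-2},\Lambda(n/m)^{2/d}\bigr\}\quad(1\le m\le n).
\]
\end{theorem}
\begin{proof}
We begin with $K_m(A)$. The bound $h^{-2}$ is contained in~\eqref{eq:scal}. Tile
$\R^d$ by half-open boxes whose edges are parallel to the eigenvectors of $\alpha$
and have lengths $L\sqrt{\lambda_1},\dots,L\sqrt{\lambda_d}$. For $L\le1$, at most
$C_0\Lambda^{d/2}L^{-d}$ boxes meet $\Omega$, where $C_0$ depends only on $\Omega$.
Choose $L=(C_0/m)^{1/d}\sqrt\Lambda$, so that $h^{-2}L^2\eqsim\Lambda(n/m)^{2/d}$.
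If $L>1$, nothing remains to be proved. Otherwise, group the vertices by boxes,
which gives at most $m$ aggregates.

Let $Q_i$ be the box containing $x_i$, and let $u_i$ be the mean of $\tilde v$ over
$Q_i$. Then $u$ is constant on aggregates. The set $Q_i-x_i$ lies in the box $Q$
that is centered at the origin and has doubled edges, and $|w|_*^2\le dL^2$ on
$Q$. By~\eqref{eq:shift},
\[
\|v-u\|_D^2\le\frac{2^d}{|Q|}\int_Q\sum_ia_{ii}|\tilde v(x_i+w)-v_i|^2\,dw
\lesssim h^{-2}L^2\|v\|_A^2 .
\]

We turn to $M(A)$. If $d=2$, then $\Lambda=\sqrt\kappa$ and
Theorem~\ref{thm:upper}(b) applies. Let $d\ge3$. Given $z$, apply
Lemma~\ref{lem:bump} with $Z=\tilde z$. The $f_i$ have compact support, and
$\sum_ia(f_i,f_i)\lesssim A[z]$. Let $W=\{|w|_*\le h\sqrt\Lambda\}$, so that
$|W|\eqsim h^d$. We use H\"older's inequality, and then Sobolev's inequality after
the volume preserving substitution $x=(\Lambda\alpha)^{1/2}y$:
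\[
\frac{a_{ii}}{|W|}\int_Wf_i(x_i+w)^2\,dw\lesssim\|f_i\|_{L^{2d/(d-2)}}^2
\lesssim\Lambda\,a(f_i,f_i).
\]
For every $w$ we have $r_i/2\le f_i(x_i+w)+|\tilde z(x_i+w)-z_i|$. Square this,
average over $W$, multiply by $a_{ii}$ and sum over $i$. With~\eqref{eq:shift}, we
obtain $\sum_ia_{ii}r_i^2\lesssim\Lambda A[z]$, and Lemma~\ref{lem:dual} applies.
\end{proof}

The aggregates in this proof are found by rounding the coordinates of the
vertices. For $d=2$ and a fixed coarsening ratio, the boxes have length
$\eqsim\kappa^{1/4}h$ and width $\eqsim\kappa^{-1/4}h$. For large $\kappa$ they are
thinner than an element, so an aggregate is in general disconnected in the mesh.

\section{Lower bounds}\label{sec:lower}

We keep Assumption~\ref{ass} and suppose in addition that $h\kappa\le1$. Fix
$\rho\in[1/2,1)$ and put $\delta=(1-\rho)/4$. Hidden constants may also depend on
$\rho$.

The balls $B_i$ are disjoint and lie in $\Omega$, so at most $C\epsilon n$ of the
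$x_i$ are within distance $\epsilon$ of $\partial\Omega$. We can therefore fix
$\zeta\in C_c^\infty(\Omega)$, independent of $h$ and $\alpha$, such that
$0\le\zeta\le1$ and $\zeta_i:=\zeta(x_i)=1$ for all but $\delta n$ indices. For
$0<L\le1$, the matrix
\[
G^L_{ij}=\exp\bigl(-|x_i-x_j|_*^2/(2L^2)\bigr)
\]
is positive semidefinite with unit diagonal. Choose unit vectors $g_i^L\in\R^n$
with this Gram matrix, and put $z_i^L=\zeta_ig_i^L$.

The data $z^1$ are resolved by the mesh, while $z^L$ need not be when $L$ is small.
The next lemma shows that for an $M$-matrix the energy of the first controls the
energy of the second.

\begin{lemma}\label{lem:test}
We have $A[z^1]\lesssim1$. If $A_M\preceq A$ is an $M$-matrix with off-diagonal
entries $-w_{ij}$, then
\begin{equation}\label{eq:dil}
A_M[z^L]=\|(\zeta_i)\|_{A_M}^2+\sum_{i\ne j}w_{ij}\zeta_i\zeta_j(1-G^L_{ij})
\lesssim L^{-2},\qquad0<L\le1.
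\end{equation}
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^d$, and let
$u(x)=\zeta(x)\exp(\mathrm i\,\xi\cdot\alpha^{-1/2}x)$. Then
$\mathbb E\,u(x_i)\overline{u(x_j)}=z_i^1\cdot z_j^1$. Writing $I_h$ for nodal
interpolation, we get $A[z^1]=\mathbb E\int|\alpha^{1/2}\nabla I_hu|^2$. Pointwise,
\[
|\alpha^{1/2}\nabla u|\lesssim1+|\xi|,\qquad
|\nabla(u-I_hu)|\lesssim h\|\nabla^2u\|_{L^\infty}\lesssim h\kappa(1+|\xi|^2).
\]
Since $h\kappa\le1$, the first claim follows.

The identity in~\eqref{eq:dil} holds because $G^L_{ii}=1$, and all its terms are
nonnegative. By concavity, $1-e^{-s/L^2}\le L^{-2}(1-e^{-s})$ for $s\ge0$. Hence
$A_M[z^L]\le L^{-2}A_M[z^1]\le L^{-2}A[z^1]$.
\end{proof}

For $\ell>0$ and $1\le R\le\infty$, we call $x_i$ \emph{$(\ell,R)$-isolated} if
\[
|x_j-x_i|_*>\ell h\qquad\text{for all $j\ne i$ with $|x_j-x_i|\le Rh$.}
\]
A matrix has \emph{stencil radius $R$} if its $(i,j)$ entry vanishes whenever
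$|x_i-x_j|>Rh$.

\begin{lemma}\label{lem:lower}
Let $\ell^2\le\kappa$, and suppose that at least $(1-\delta)n$ of the $x_i$ are
$(\ell,R)$-isolated.
\begin{enumerate}[(a)]
\item Every relative of $A$ with stencil radius $R$ has constant $M\gtrsim\ell^2$.
\item If an $M$-matrix, with any stencil, satisfies $A_M\preceq A\preceq MA_M$, then
$M\gtrsim\ell^2$.
\item If $R=\infty$, then $\Gamma_m(A)\gtrsim\min\{h^{-2},\ell^2(n/m)^{2/d}\}$ for
$1\le m\le\rho n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of indices $i$ for which $x_i$ is isolated and
$\zeta_i=1$. Then $|\mathcal I|\ge(1-2\delta)n=(\rho+2\delta)n$. Note also that
$(\ell h)^2\le h\le1$.

(a) Take $L=\ell h$. If $i\in\mathcal I$ and $w_{ij}\ne0$, then
$1-G^L_{ij}\ge1-e^{-1/2}$. With $1_{\mathcal I}$ the indicator vector, we have
\[
\sum_{i\in\mathcal I}(D_M)_{ii}
=1_{\mathcal I}^TA_M(\zeta_j)+\sum_{i\in\mathcal I}\sum_{j\ne i}w_{ij}\zeta_j .
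\]
By~\eqref{eq:dil}, the double sum is $\lesssim L^{-2}$. The case $L=1$
of~\eqref{eq:dil} gives $\|(\zeta_j)\|_{A_M}\lesssim1$, so the first term is
$\lesssim\|1_{\mathcal I}\|_A\lesssim h^{-1}\le L^{-2}$. By~\eqref{eq:scal}, the left
side is $\gtrsim h^{-2}/M$. Hence $M\gtrsim L^2/h^2=\ell^2$.

(b) Take $L=\epsilon\ell h$ with $0<\epsilon\le1$. If $i\in\mathcal I$ and $x_j$ is a
mesh neighbor of $x_i$, then $G^L_{ij}\le e^{-1/(2\epsilon^2)}$. On the support of
$\phi_i$, write $z^L$ as $z^L_i\phi_i$ plus a remainder, and discard the energy of
the remainder. This gives
\[
\sum_{T\ni x_i}A_T[z^L]\ge a_{ii}-2e^{-1/(2\epsilon^2)}\sum_{j\ne i}|a_{ij}|
\ge\frac{a_{ii}}2,
\]
if $\epsilon$ is fixed small enough in terms of the constants in~\eqref{eq:scal}.
Summing over $\mathcal I$ and using~\eqref{eq:dil}, we get
$h^{-2}\lesssim A[z^L]\le MA_M[z^L]\lesssim ML^{-2}$.

(c) Put $k=\max\{1,\frac13(n/(2m))^{1/d}\}$ and $L=\min\{1,k\ell h\}$. A set of
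isolated vertices with $|\cdot|_*$-diameter at most $L$ has at most $\rho n/m$
elements. Indeed, if $k=1$ it has at most one element. If $k>1$, comparing volumes
of ellipsoids bounds its size by $(2k+1)^d\le(3k)^d=n/(2m)$.

Let a patch construction of size $m$ have the bound $\Gamma$, and let $\mathcal L$ be
given by Lemma~\ref{lem:lines} for $z=z^1$. Suppose that $i,j\in\mathcal I$, and that
$z_i$ and $z_j$ have squared distance at most $L^2/8$ from the same line, with unit
direction $e$. These two unit vectors have a Gram matrix with largest eigenvalue
$1+G^1_{ij}$. Therefore
\[
1-G^1_{ij}\le2-(z_i\cdot e)^2-(z_j\cdot e)^2\le L^2/4\le1-e^{-L^2/2},
\]
which means that $|x_i-x_j|_*\le L$. So each line is this close to at most
$\rho n/m$ of the $z_i$, $i\in\mathcal I$. At least $2\delta n$ indices then satisfy
$\dist(z_i,\mathcal L)^2>L^2/8$. It follows that
$h^{-2}L^2\lesssim\Gamma A[z^1]\lesssim\Gamma$. Finally, $k\eqsim(n/m)^{1/d}$.
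\end{proof}

It remains to show that most vertices are isolated. We average over rotations, in
the spirit of the Minkowski--Hlawka argument for lattices.

\begin{lemma}\label{lem:rot}
Fix the mesh, and let $\alpha=U\operatorname{diag}(\lambda_1,\dots,\lambda_d)U^T$
with $U$ uniformly distributed on $SO(d)$. The probability that a given $x_i$ is not
$(\ell,R)$-isolated is $\lesssim\ell^d\Lambda^{-d/2}$. For $R<\infty$ it is also
$\lesssim R^{d-1}\ell\kappa^{-1/2}$.
\end{lemma}
\begin{proof}
Let $W=\{y:\sum_ly_l^2/\lambda_l\le\ell^2h^2,\ |y|\le Rh\}$, and let $p(s)$ be the
fraction of the sphere $|y|=s$ that lies in $W$. The probability in question is at
most $\sum_{j\ne i}p(|x_j-x_i|)$. Since $W$ is convex and contains the origin, $p$
is nonincreasing. For $y\in B_j$ and $j\ne i$ we have
$\frac23|y-x_i|\le|x_j-x_i|$. Hence
\[
\sum_{j\ne i}p(|x_j-x_i|)\lesssim h^{-d}\int_{\R^d}p(\tfrac23|y|)\,dy
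=(3/2)^dh^{-d}|W|.
\]
The set $W$ lies in an ellipsoid of volume $\eqsim(\ell h)^d\Lambda^{-d/2}$, and in a
box of volume $2^d(Rh)^{d-1}\ell h\kappa^{-1/2}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix a mesh and eigenvalues as in Assumption~\ref{ass}, with $h\kappa\le1$. Let
$\rho\in[1/2,1)$, $\eta\in(0,1)$ and $1\le R<\infty$. For all $U\in SO(d)$ outside a
set of normalized Haar measure at most $\eta$, the stiffness matrix of
$\alpha=U\operatorname{diag}(\lambda_1,\dots,\lambda_d)U^T$ has the following
properties.
\begin{enumerate}[(a)]
\item $M(A)\eqsim\Lambda$.
\item $\Gamma_m(A)\eqsim K_m(A)\eqsim\min\{h^{-2},\Lambda(n/m)^{2/d}\}$ for all
$1\le m\le\rho n$.
\item The best constant of a relative with stencil radius $R$ is $\eqsim\kappa$. So
is the best $M$ for which some $M$-matrix satisfies $A_M\preceq A\preceq MA_M$.
\end{enumerate}
The constants depend only on $d$, $\Omega$, $\sigma$, $\rho$, $\eta$ and $R$.
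\end{theorem}
\begin{proof}
Let $c\in(0,1]$ be small. By Lemma~\ref{lem:rot}, each $x_i$ fails to be
$(c\sqrt\Lambda,\infty)$-isolated with probability at most $\delta\eta/2$. The same
holds for $(c\sqrt\kappa,R)$-isolation. By Markov's inequality, the hypothesis of
Lemma~\ref{lem:lower} holds for both pairs with probability at least $1-\eta$. With
\eqref{eq:GK}, this gives all the lower bounds. The upper bounds follow from
Theorem~\ref{thm:qu}, \eqref{eq:GK} and~\eqref{eq:local}.
\end{proof}

By the \emph{uniform mesh} of a cube we mean the Kuhn triangulation, in which every
grid cell is cut into $d!$ simplices that share its main diagonal. Its valence is
$(d+1)!$.

\begin{corollary}\label{cor:sharp}
The exponents of $\kappa$ and $\sigma$ in Theorem~\ref{thm:upper} are optimal. More
precisely, there are $c,\sigma_0>0$ depending only on $d$ with the following
properties. For every $\kappa\ge1$, some constant tensor with anisotropy ratio
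$\kappa$ on a uniform mesh has $M(A)\ge c\kappa^{1-1/d}$. For every
$\sigma\ge\sigma_0$, the Laplacian on some mesh of a parallelepiped, with valence
$(d+1)!$ and shape regularity constant $\sigma$, has $M(A)\ge c\sigma^{2-2/d}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) on the unit cube with
$\lambda_2=\dots=\lambda_d=1/\kappa$, for which $\Lambda=\kappa^{1-1/d}$. Let
$\sigma_0$ be the shape regularity constant of the uniform mesh. The map
$x\mapsto\alpha^{-1/2}x$ turns $A$ into a multiple of the stiffness matrix of the
Laplacian, on a mesh with shape regularity constant $\sigma_0\sqrt\kappa$.
\end{proof}

On the uniform mesh, the exceptional orientations can be described as well.

\begin{corollary}\label{cor:lattice}
On the uniform mesh of the unit cube, with $\alpha$ as in Assumption~\ref{ass} and
$h\kappa\le1$,
\[
M(A)\eqsim s(\alpha):=\min_{k\in\Z^d\setminus\{0\}}k^T\alpha^{-1}k .
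\]
Let $d=2$, and fix the angle $\theta$ of the strong direction $b$. If $\tan\theta$ is
rational, then $M(A)$ is bounded as $\kappa\to\infty$. If $\tan\theta$ is a quadratic
irrational, as it is for $\theta=\pi/6$ and $\theta=\pi/8$, then parts (a) and (b)
of Theorem~\ref{thm:main} hold for all $\kappa\le1/h$, with constants depending only
on $\theta$ and $\rho$.
\end{corollary}
\begin{proof}
Let $1/N=h/\sqrt d$ be the grid spacing. Every $x_i$ is $(\ell,\infty)$-isolated for
$\ell^2=s(\alpha)/(2d)\le\kappa$, so Lemma~\ref{lem:lower}(a) gives
$M(A)\gtrsim s(\alpha)$. Conversely, let $k$ attain the minimum and put $w=k/N$. As
$v(\cdot+w)-v$ is piecewise linear on the uniform mesh of $\R^d$,
\[
h^{d-2}\sum_{x\in N^{-1}\Z^d}|v(x+w)-v(x)|^2
\lesssim h^{-2}\|v(\cdot+w)-v\|_{L^2}^2\lesssim s(\alpha)\|v\|_A^2 .
\]
The left side defines an $M$-matrix with diagonal entries $2h^{d-2}$. Hence
$M(A)\lesssim s(\alpha)$.

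For $d=2$ we have $|k|_*^2=(k\cdot b)^2+\kappa(k\cdot b^\perp)^2$. In the rational
case, take $k$ parallel to $b$. In the quadratic case, Liouville's inequality gives
$|k|\,|k\cdot b^\perp|\ge c_\theta>0$. Since $|k|_*\ge|k|$ and
$|k|_*\ge\sqrt\kappa\,|k\cdot b^\perp|$, it follows that
$s(\alpha)\ge c_\theta\sqrt\kappa=c_\theta\Lambda$. Now apply Lemma~\ref{lem:lower} and
Theorem~\ref{thm:qu}.
\end{proof}

\begin{remark}
If $h\kappa>1$, the lower bounds in Theorem~\ref{thm:main}(a) and (b) hold with each
$\lambda_l$ replaced by $\max\{\lambda_l,h\}$. Indeed, this change increases $A$ and
alters $D$ by a bounded factor. For $d=2$ and most orientations, we thus have
$K_m(A)\gtrsim\min\{\kappa,1/h\}^{1/2}$ whenever $m\le\rho n$.
\end{remark}

\begin{remark}
Unrestricted coarse spaces do not suffer the loss $\Lambda$. Take hyperplanes
orthogonal to $b$ with spacing $H=2hn/m$. By averaging over their offset, we may
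assume that at most $m$ of the $x_i$ lie within distance $h$ of them. A function
$v\in V$ that vanishes at these vertices vanishes on the hyperplanes, so
$\|v\|_D^2\lesssim(H/h)^2\|v\|_A^2$. The $A$-orthogonal complement $V_c$ of these
functions has dimension at most $m$, and $K(V_c,D)\lesssim(n/m)^2$ for all $\kappa$.
\end{remark}

\section{Classical AMG and discontinuous coefficients}\label{sec:jump}

In this section all hidden constants are absolute. We first show that
condition~\eqref{eq:F} cannot be dropped from Theorem~\ref{thm:upper}(b). The
example also limits the actual convergence of classical interpolation.

Take the uniform mesh of $(0,N)^3$ with unit spacing and $N\ge4$. Call an element
\emph{marked} if its vertices are
\[
y_0,\qquad y_1=y_0+e_1,\qquad y_2=y_1+e_2,\qquad y_3=y_2+e_3,
\]
where the coordinate sum of $y_0$ is divisible by $4$. With $b=(1,0,1)/\sqrt2$, let
$\alpha=\kappa^{-1}I+(1-\kappa^{-1})bb^T$ on marked elements and $\alpha=\kappa^{-1}I$
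elsewhere.

\begin{theorem}\label{thm:rough}
For this problem, $M(A)\gtrsim\kappa$. Moreover, let $P$ be an interpolation that is
the identity on a set $\mathcal C$ of coarse points and has nonnegative rows with
sums at most one. If $\mathcal C$ omits a single vertex at distance at least $2$ from
the boundary, then $K(\operatorname{range}P,D)\gtrsim\kappa$.
\end{theorem}
\begin{proof}
Each $x_j$ is a vertex of exactly one marked element, which is determined by its
coordinate sum modulo $4$. On a marked element,
\[
\sqrt2\,b\cdot\nabla v=v(y_1)-v(y_0)+v(y_3)-v(y_2).
\]
Hence $a_{jj}\ge1/12$ for all $j$. Let $x_i=y_l$ have distance at least $2$ from the
boundary, and let $x_{i'}=y_{l\pm2}$ in the same marked element. For
$v=\phi_i-\phi_{i'}$, the derivative $b\cdot\nabla v$ vanishes on all marked
elements, so $\|v\|_A^2\lesssim1/\kappa$. Every $M$-matrix $A_M\preceq A$ satisfies
$(D_M)_{ii}\le\|v\|_{A_M}^2\lesssim1/\kappa$. This proves the first claim.

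Now suppose that $i\notin\mathcal C$. Let $u$ be in the range of $P$, so that
$u_i=\sum_{j\in\mathcal C}p_{ij}u_j$. Since $v_j\le0$ for $j\ne i$,
\[
1\le v_i-\sum_{j\in\mathcal C}p_{ij}v_j
=(v_i-u_i)-\sum_{j\in\mathcal C}p_{ij}(v_j-u_j)\le2\max_j|v_j-u_j|.
\]
Therefore $\|v-u\|_D^2\ge1/48$.
\end{proof}

For scalar coefficients on shape regular meshes, uniform relatives do
exist~\cite[Theorem~5.1]{XZZ}. The coarse points must nevertheless be chosen with
care. In~\cite[\S7]{XZZ} they form a maximal independent set in the graph of strong
connections. For an $M$-matrix and a threshold $\theta\in(0,1)$, a pair $(i,j)$ is
called strong there if
\begin{equation}\label{eq:strong}
|a_{ij}|>\theta\min\Bigl\{\max_{k\ne i}|a_{ik}|,\ \max_{k\ne j}|a_{jk}|\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:mis}
There are a mesh of equilateral triangles and a set of its elements with the
following property. Let the scalar coefficient be $1$ on these elements and
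$\epsilon\in(0,1)$ elsewhere. For every $\theta\in(0,1)$, the
graph~\eqref{eq:strong} has a maximal independent set $\mathcal C$ such that every
coarse space of dimension at most $|\mathcal C|$ has $K(V_c,D)\gtrsim1/\epsilon$.
\end{theorem}
\begin{proof}
Let $e=(1,0)$ and $e'=(1/2,\sqrt3/2)$. Take the equilateral mesh with vertices
$ke+le'$, $0\le k,l\le N$, and give such a vertex the label $k+3l$ modulo $7$. An
interior vertex and its six neighbors carry all seven labels. Consider the
triangles $\{x,x+e,x+e'\}$ where $x$ has label $1$, and $\{x,x-e,x-e'\}$ where $x$
has label $6$. They carry the labels $\{1,2,4\}$ and $\{6,5,3\}$, and no two of them
share a vertex. Call those with three interior vertices \emph{islands}, and let the
coefficient be $1$ exactly on the islands. There are $2N^2/7+O(N)$ islands.

The matrix $A$ is an $M$-matrix. No island touches a vertex with label $0$. The
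nonzero off-diagonal entries in the row of such an interior vertex are therefore
equal, and all its connections are strong. These vertices form an independent set,
and all but $O(N)$ of the other vertices are adjacent to one of them. The set thus
extends to a maximal independent set with $|\mathcal C|=N^2/7+O(N)$.

Fix $N$ so large that there are more islands than coarse points. Let $W$ consist of
the vectors that are constant on each island and zero at all other vertices. On
$W$ we have $\|v\|_A^2\lesssim\epsilon\sum_iv_i^2\lesssim\epsilon\|v\|_D^2$. Since
$\dim W>\dim V_c$, some nonzero $v\in W$ is $D$-orthogonal to $V_c$. This vector
gives the claim.
\end{proof}

The same proof applies with Neumann conditions. Uniformity in $\epsilon$
in~\cite[Theorem~7.6]{XZZ} therefore fails for an arbitrary maximal independent
set, whatever the interpolation. The proof given there compares a strong entry with
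the diagonal at both of its ends, whereas~\eqref{eq:strong} ensures this at one end
only. The abstract theory of~\cite{XZZ} is not affected. The example is excluded by
the requirement of~\cite{RS} that a fine point have a coarse neighbor which is
strong relative to its own row.

\begin{thebibliography}{99}

\bibitem{RS}
J.~W. Ruge and K.~St\"uben. Algebraic multigrid. In S.~F. McCormick, editor,
\emph{Multigrid Methods}, pages 73--130. SIAM, 1987.

\bibitem{XZ}
J.~Xu and L.~Zikatanov. Algebraic multigrid methods. \emph{Acta Numer.},
26:591--721, 2017.

\bibitem{XZZ}
J.~Xu, H.~Zhang, and L.~Zikatanov. A unified approach to the design and analysis of
AMG. arXiv:1705.07806, 2017.

\bibitem{KS}
J.~K. Kraus and J.~Schicho. Algebraic multigrid based on computational molecules,
1: Scalar elliptic problems. \emph{Computing}, 77:57--75, 2006.

\bibitem{BHV}
E.~G. Boman, B.~Hendrickson, and S.~Vavasis. Solving elliptic finite element
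systems in near-linear time with support preconditioners. \emph{SIAM J. Numer.
Anal.}, 46:3264--3284, 2008.

\bibitem{ACST}
H.~Avron, D.~Chen, G.~Shklarski, and S.~Toledo. Combinatorial preconditioners for
scalar elliptic finite-element problems. \emph{SIAM J. Matrix Anal. Appl.},
31:694--720, 2009.

\bibitem{AST}
H.~Avron, G.~Shklarski, and S.~Toledo. On element SDD approximability.
arXiv:0911.0547, 2009.

\bibitem{Rippa}
S.~Rippa. Minimal roughness property of the Delaunay triangulation. \emph{Comput.
Aided Geom. Design}, 7:489--497, 1990.

\bibitem{Let}
F.~W. Letniowski. Three-dimensional Delaunay triangulations for finite element
approximations to a second-order diffusion operator. \emph{SIAM J. Sci. Statist.
Comput.}, 13:765--770, 1992.

\bibitem{Sch}
J.~B. Schroder. Smoothed aggregation solvers for anisotropic diffusion.
\emph{Numer. Linear Algebra Appl.}, 19:296--312, 2012.

\bibitem{BBKL}
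A.~Brandt, J.~Brannick, K.~Kahl, and I.~Livshits. Algebraic distance for anisotropic
diffusion problems: multilevel results. \emph{Electron. Trans. Numer. Anal.},
44:472--496, 2015.

\bibitem{CG}
M.-H. Chen and A.~Greenbaum. Analysis of an aggregation-based algebraic two-grid
method for a rotated anisotropic diffusion problem. \emph{Numer. Linear Algebra
Appl.}, 22:681--701, 2015.

\bibitem{NN}
A.~Napov and Y.~Notay. Algebraic analysis of aggregation-based multigrid.
\emph{Numer. Linear Algebra Appl.}, 18:539--564, 2011.

\bibitem{MW}
T.~S. Motzkin and W.~Wasow. On the approximation of linear elliptic differential
equations by difference equations with positive coefficients. \emph{J. Math.
Physics}, 31:253--259, 1953.

\bibitem{FM}
J.~Fehrenbach and J.-M. Mirebeau. Sparse non-negative stencils for anisotropic
diffusion. \emph{J. Math. Imaging Vision}, 49:123--147, 2014.

\bibitem{Mir}
J.-M. Mirebeau. Minimal stencils for discretizations of anisotropic PDEs preserving
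causality or the maximum principle. \emph{SIAM J. Numer. Anal.}, 54:1582--1611,
2016.

\bibitem{KSA}
O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas. Two-level convergence of algebraic
multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404,
2026.

\bibitem{Zik}
L.~Zikatanov. Two-sided bounds on the convergence rate of two-level methods.
\emph{Numer. Linear Algebra Appl.}, 15:439--454, 2008.

\bibitem{SBXD}
J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis. The fastest mixing Markov process on a
graph and a connection to a maximum variance unfolding problem. \emph{SIAM Rev.},
48:681--699, 2006.

\bibitem{LOT}
J.~R. Lee, S.~Oveis~Gharan, and L.~Trevisan. Multi-way spectral partitioning and
higher-order Cheeger inequalities. arXiv:1111.1055, 2011.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.}, 41:1704--1721, 2012.

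\end{thebibliography}

\end{document}
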